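# Exponential attitude tracking for spacecraft without gyro bias estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether exponential attitude tracking with a biased gyro needs a bias estimator, or any continuous controller state. The answer depends on the regularity of the feedback. Suppose first that a memoryless law regulates the attitude for an open set of constant biases. If it is $C^1$, then almost no motion near the target converges exponentially. If it is $C^3$ with nonsingular stiffness, then almost every convergent motion near the target consumes infinite control energy.

In contrast, two memoryless Lipschitz laws are constructed that track at any prescribed exponential rate. They use exact attitude measurements, known bounds on the rate and acceleration of the reference, the usual feedforward, and the hysteresis variable that selects the sign of the quaternion. The first works for every constant bias and every initial attitude, given a bound on the initial rate error. The second works from every initial state, given a bound on the bias. For regulation, both need only bounds on the inertia. Sufficiently small gyro noise and bias drift cause at most a proportional error.

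## 1 Introduction

Accurate pointing of a spacecraft requires damping, which is usually obtained from rate gyros. Quaternion PD feedback [15] has no dynamics and regulates the attitude without knowledge of the inertia. A constant gyro bias, however, displaces its equilibrium.

The standard remedy is to estimate the bias. Nonlinear observers for this purpose were given in [3, 4], and globally exponentially convergent ones in [5, 6]. Since continuous feedback cannot stabilize an attitude globally [14], bias estimation was combined with a hysteresis variable in [2].

The starting point of this paper is the work of Espíndola-López and Tang [1]. They propose an exponentially convergent tracking controller built from that hysteresis variable, the quaternion logarithm, and a bias observer with seven states. They point out two drawbacks: the controller does not become a plain quaternion feedback in the regulation case, and it needs the inertia matrix. The adaptive designs [7, 8] remove the second drawback with almost global asymptotic convergence, at the cost of further states.

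Other remedies also use controller dynamics. Integral action rejects constant offsets [9, 10], and an attitude filter can replace the gyro [11]. For linear systems, the need for such dynamics is expressed by the internal model principle [12]. Sliding-mode laws can dominate a bounded perturbation without any state [13], but their torque is discontinuous at the target. I know of no earlier continuous memoryless law that achieves exponential convergence under an unknown gyro bias.

This paper determines how far the controller of [1] can be reduced. There are three contributions.

First, lower bounds are proved for memoryless laws that regulate for an open set of biases. A $C^1$ law cannot be exponentially stabilizing. For a $C^3$ law with nonsingular stiffness, the control effort $\int\tau^T\tau\,dt$ is infinite on almost every convergent motion near the target, and the best power-law decay is exactly $t^{-1/2}$.

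Second, Lipschitz regularity is shown to suffice for exponential tracking with **no continuous controller state**. The design needs bounds on the reference and either a bound on the bias or a bound on the initial rate error. In the latter case the bias is arbitrary and no constant depends on it.

Third, the same laws tolerate sufficiently small gyro noise and bias drift. In the regulation case they depend on the inertia only through bounds on its eigenvalues.

The construction adds a fine corrugation to the artificial potential and lets the gyro reading shift its phase. Several ingredients are classical. The switching rule and the error dynamics follow [2], and the logarithmic coordinates follow [1]. Friction generated by a corrugated potential goes back to Prandtl [16]. Second-order effects of fast oscillations are familiar from averaging [17] and extremum seeking [18], where the oscillation is driven by a clock. The proofs use Liouville's formula, a Whitney-type covering, and a variant of van der Corput's second derivative test [19].

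Section 2 contains the tools and the model. Section 3 proves the lower bounds. Section 4 constructs the controllers, and Section 5 proves their convergence. Section 6 concludes.

## 2 Problem Formulation and Definitions

### 2.1 Summary of Analysis Tools

The Euclidean norm is denoted by $|\cdot|$. Bounds on derivatives of Lipschitz functions hold almost everywhere.

Let $\varphi_t$ be the local flow of a $C^1$ vector field, and let $\Delta$ be its divergence with respect to a smooth volume. For every measurable $E$ in the domain of $\varphi_t$, Liouville's formula gives

$$
\operatorname{vol}(\varphi_tE)=\int_E\exp\Big(\int_0^t\Delta(\varphi_sx)\,ds\Big)\,d\operatorname{vol}(x).\tag{1}
$$

The next lemma is a second derivative test that tolerates a rough perturbation of the phase.

**Lemma 1 (Oscillatory integrals).** *Let $\mathcal I$ be an interval of length at most $1$, and let $K\ge1$, $0<\mu\le1$ and $n\ge1/\mu$. Let $a,f,\Phi:\mathcal I\to\mathbb R$ be Lipschitz, with*

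$$
|a|,\ |\dot a|,\ |\dot f|\le K,\qquad |\dot\Phi/n-f|\le K\mu,\qquad \dot f\ge1\ \text{ where }a\ne0 .
$$

*Then $\big|\int_{\mathcal I}a\,e^{\mathrm i\Phi}dt\big|\le8K^2\mu^{1/3}$.*

*Proof.* Put $s=\mu^{1/3}$ and $a_1=af/(f^2+s^2)$, so that $a=as^2/(f^2+s^2)+a_1f$. The hypothesis on $\dot f$ and an integration by parts give

$$
\int_{\mathcal I}\frac{|a|s^2}{f^2+s^2}\,dt\le s\int_{\mathcal I}|a|\frac{d}{dt}\arctan\frac fs\,dt\le\frac{3\pi}2Ks .
$$

Moreover, $|a_1|\le K/(2s)$ and $|\dot a_1|\le K/(2s)+K^2/s^2$. Replacing $f$ by $\dot\Phi/n$ and integrating by parts yields

$$
\Big|\int_{\mathcal I}a_1f\,e^{\mathrm i\Phi}dt\Big|\le K\mu\|a_1\|_\infty+\frac{2\|a_1\|_\infty+\|\dot a_1\|_\infty}{n}\le\frac{3K^2\mu}{s^2}.
$$

The two bounds add up to at most $8K^2s$. ∎

### 2.2 Spacecraft Rotational Dynamics

Let $q\in\mathcal S^3$ be the attitude quaternion, $R(q)$ its rotation matrix, $\omega$ the body angular velocity and $\tau$ the torque. With $S(a)y=a\times y$, the model is

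$$
\dot q=\tfrac12\,q\otimes(0,\omega),\qquad M\dot\omega=S(M\omega)\omega+\tau .\tag{2}
$$

The inertia matrix is constant and symmetric, with $0<\underline mI\le M\le\overline mI$.

### 2.3 Measurements

As in [1], the quaternion is measured exactly and the gyro returns

$$
\omega_g=\omega+b+r_g,\qquad\dot b=r_b .\tag{3}
$$

The noise $r_g$ and the drift $r_b$ are bounded and measurable. The *nominal case* is $r_g=r_b=0$.

### 2.4 Tracking Error Dynamics and Control Objectives

Let $q_d$ be a reference with continuously differentiable angular velocity $\omega_d$. Define

$$
e=q_d^{-1}\otimes q=(e_0,e_v),\qquad\bar\omega=R^T(e)\omega_d,\qquad v=\omega-\bar\omega .
$$

Fix $0<\delta<1$ and put $\rho=\arccos(-\delta)\in(\pi/2,\pi)$. The hysteresis variable $h\in\{-1,1\}$ starts with $he_0\ge0$ and changes sign whenever $he_0$ reaches $-\delta$. Signals are right-continuous at switches.

Let $z=\ln(he)$, where $\ln e=\arccos(e_0)\,e_v/|e_v|$, extended by $0$ at the identity. Write $x=(z,v)$. Then $|z|\le\rho$, and a switch changes $|z|$ from $\rho$ to $\pi-\rho$ without changing $v$. Between switches,

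$$
\dot z=A(z)v,\qquad A(z)=\frac12\Big[I+S(z)+\frac{1-|z|\cot|z|}{|z|^2}S^2(z)\Big].\tag{4}
$$

The matrix $A$ is analytic for $|z|<\pi$, and $A(0)=I/2$. On the plane orthogonal to $z$, the matrix $2A$ is a rotation multiplied by $|z|/\sin|z|$. Hence

$$
A^T(z)z=z/2,\qquad |A(z)y|\ge|y|/2,\qquad|A^T(z)y|\ge|y|/2 .\tag{5}
$$

Apply the torque

$$
\tau=MR^T(e)\dot\omega_d+S(\bar\omega)M\bar\omega+u,\tag{6}
$$

whose feedforward part does not use the gyro. Since $\dot{\bar\omega}=R^T(e)\dot\omega_d-S(v)\bar\omega$, equation (2) becomes

$$
M\dot v=\Sigma v+u,\qquad\Sigma=S(Mv)+S(M\bar\omega)-S(\bar\omega)M-MS(\bar\omega)=-\Sigma^T.\tag{7}
$$

A control law is called *memoryless* if

$$
u=\kappa(z,\omega_g-\bar\omega)\tag{8}
$$

for a fixed function $\kappa(z,w)$. Thus the sign $h$ is the only stored quantity. The objective is to obtain $x\to0$ exponentially with such a law.

Two elementary facts are used repeatedly.

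**Lemma 2 (Energy identity).** *Let $W(z,w)$ be $C^1$, let $w=v+b$, and let $u=-z-A^T(z)\nabla_zW(z,w)+u'$. Between switches, the function*

$$
V=\tfrac12v^TMv+|z|^2+W(z,w)\tag{9}
$$

*satisfies $\dot V=(\nabla_wW)^T\dot w+v^Tu'$.*

*Proof.* By (4), (5) and (7), $\dot V=v^Tu+v^Tz+v^TA^T\nabla_zW+(\nabla_wW)^T\dot w$. ∎

**Lemma 3 (Short intervals).** *Given $K\ge1$, there are $K_1>0$ and $T_0\in(0,1]$, depending only on $K$ and $\delta$, with the following property. Let $0<T\le T_0$, and let $x$ be Lipschitz on $\mathcal I=[t_0,t_0+T]$ and satisfy (4) with $|z|\le\rho$. If $r=|x(t_0)|\le K$ and $|\dot x|\le Kr$, then*

$$
\tfrac78r\le|x|\le2r,\qquad|\ddot z|\le K_1r,\qquad\int_{\mathcal I}|z|^2dt\ge\frac{T^3r^2}{256}.
$$

*Proof.* The first claim holds if $T_0\le1/(8K)$. The second follows by differentiating (4).

For any vectors $a,a'$,

$$
\int_0^1|a+sa'|^2ds=|a|^2+a^Ta'+\tfrac13|a'|^2\ge\tfrac1{16}(|a|^2+|a'|^2).
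$$

By (5), the function $z(t_0)+(t-t_0)\dot z(t_0)$ therefore has $L^2(\mathcal I)$ norm at least $T^{3/2}r/8$. Its $L^2$ distance from $z$ is at most $K_1T^{5/2}r/2$. It suffices to take also $T_0\le1/(8K_1)$. ∎

## 3 Limits of Smooth Memoryless Controllers

Lower bounds are proved for nominal regulation, which is a special case of tracking. Here $\omega_d=0$ and $\tau=u$, and the closed loop near the target is

$$
\dot z=A(z)v,\qquad M\dot v=S(Mv)v+\kappa(z,v+b).\tag{10}
$$

Let $\mathcal B\subset\mathbb R^3$ be an open set of biases, and let $\mathcal U=\{|z|<\rho_0\}\times\mathcal B$ with $0<\rho_0\le\rho$. Denote by $\mathcal A_b$ the set of initial states for which $(z,v+b)$ stays in $\mathcal U$ and $x\to0$. Every convergent motion eventually enters $\mathcal A_b$. If the origin is asymptotically stable, then $\mathcal A_b$ is a neighborhood of it.

**Theorem 4 (Lower bounds for smooth laws).** *Let $\kappa$ be $C^1$ on $\mathcal U$, and suppose that $\mathcal A_b\ne\emptyset$ for every $b\in\mathcal B$. For each $b\in\mathcal B$ and almost every initial state in $\mathcal A_b$, the following hold.*

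1. *$\limsup_{t\to\infty}t^{-1}\ln|z(t)|=0$.*
2. *If $\kappa$ is $C^2$, then $\int_0^\infty|z|\,dt=\infty$.*
3. *If $\kappa$ is $C^3$ and the stiffness $K_b=\partial_z\kappa(0,b)$ is nonsingular, then $\int_0^\infty|z|^2dt=\int_0^\infty|\tau|^2dt=\infty$.*

*Proof.* The proof has three steps: the divergence is computed, exponential decay is excluded, and the integrals are estimated.

*Step 1.* The limit of a convergent solution is an equilibrium. Hence $\kappa(0,w)=0$ on $\mathcal B$, and so $\partial_w\kappa(0,w)=0$ on $\mathcal B$.

Use the volume $(\sin|z|/|z|)^2dz\,dv$, which is the product of the round volume of $\mathcal S^3$ and Lebesgue measure. For fixed $v$, the kinematics generates isometries of $\mathcal S^3$. Euler's field $M^{-1}S(Mv)v$ has zero divergence, as is seen in principal axes. The divergence of (10) is therefore

$$
\Delta(x)=\operatorname{tr}\big(M^{-1}\partial_w\kappa(z,v+b)\big).
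$$

It is continuous and vanishes when $z=0$.

*Step 2.* Suppose that $z(t)=O(e^{-at})$, with $a>0$, along a solution in $\mathcal A_b$. Since $\ddot z$ is bounded, Taylor's formula with increment $e^{-at/2}$ gives $\dot z(t)=O(e^{-at/2})$. By (5), the initial state belongs to one of the sets

$$
E_n=\{x(0)\in\mathcal A_b:\ |x(t)|\le ne^{-t/n}\text{ for all }t\ge0\},\qquad n=1,2,\dots
$$

There is a time $t_n$ after which $\Delta\ge-1/n$ along all solutions from $E_n$. Formula (1) gives, for $t\ge t_n$,

$$
e^{-(t-t_n)/n}\operatorname{vol}(\varphi_{t_n}E_n)\le\operatorname{vol}(\varphi_tE_n)=O(e^{-6t/n}).
$$

Thus $\varphi_{t_n}E_n$ is null, and so is $E_n$. This proves item 1.

*Step 3.* For almost every initial state in $\mathcal A_b$,

$$
\inf_{t\ge0}\int_0^t\Delta(x(s))\,ds=-\infty .\tag{11}
$$

Indeed, otherwise Egorov's theorem gives a set $E$ of positive volume on which these integrals have a common lower bound and $\varphi_k\to0$ uniformly along the integers. Then $\operatorname{vol}(\varphi_kE)\to0$, contrary to (1).

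If $\kappa$ is $C^2$, then $\Delta=O(|z|)$, and item 2 follows from (11).

Under the assumptions of item 3, there is a vector $\ell$ such that

$$
\Delta=\ell^Tz+O(|x|^2),\qquad\tau=(K_b+O(|x|))z,\qquad M\dot v=K_bz+O(|x|^2).
$$

Suppose that $\int|z|^2dt<\infty$. For small $x$,

$$
\frac d{dt}(z^TMv)\ge\frac{\underline m}4|v|^2-O(|z|^2),
$$

so $\int|x|^2dt<\infty$. But $\Delta=\ell^TK_b^{-1}M\dot v+O(|x|^2)$, so the integrals in (11) are bounded. This happens only on a null set. Finally, $|\tau|$ is bounded below by a positive multiple of $|z|$ near the origin. ∎

Item 3 excludes decay of order $t^{-a}$ with $a>1/2$. The exponent $1/2$ is attained.

**Theorem 5 (Optimal power-law decay).** *Consider the analytic law*

$$
\kappa(z,w)=-(1+z^Tw)z-|z|^2A^T(z)w,
$$

*which has $K_b=-I$. For every $M>0$ and every $b\in\mathbb R^3$, the origin of (10) is locally asymptotically stable, and solutions starting sufficiently near it satisfy $|x(t)|=O(t^{-1/2})$.*

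*Proof.* In this proof, positive constants may depend on $M$ and $b$. Apply Lemma 2 with $W=|z|^2z^Tw$ and $u'=0$. Near the origin, $V$ is comparable to $|x|^2$ and $M\dot v=-z+O(|x|^2)$. Hence

$$
\dot V=|z|^2z^T\dot v\le-|z|^4/\overline m+C|x|^5 .
$$

Also $|\dot x|\le C|x|$. By Gronwall's inequality, Lemma 3 applies with a fixed $T$ whenever $r=|x(t_0)|$ is small. The Cauchy–Schwarz inequality then gives $\int_{\mathcal I}|z|^4dt\ge cr^4$.

For small nonzero initial states, the numbers $V_k=V(kT)$ therefore satisfy $V_{k+1}\le V_k-c'V_k^2$, by induction. Thus $1/V_k\ge1/V_0+c'k$. Between these times, $|x(t)|\le2|x(kT)|$. ∎

*Remark (The singular set).* Suppose a locally Lipschitz law makes (10) exponentially stable for all $b\in\mathcal B$. Then it is differentiable at no point of $\{0\}\times\mathcal B$. Otherwise the Jacobian $J$ of (10) at the origin would have zero trace, since $\partial_w\kappa(0,b)=0$. The limit $\varphi_t(\epsilon x)/\epsilon\to e^{Jt}x$ would also force $J$ to be Hurwitz, a contradiction. The law $\kappa_0$ constructed next is $C^\infty$ wherever $z\ne0$.

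## 4 Memoryless Tracking Controller Design

A model with one axis explains the design, although it is not used in the proofs. Let $W$ be a rapidly oscillating periodic function, and consider

$$
\ddot z=-z-W'\big(z+\mu(\dot z+b)\big).
$$

The bias only translates the pattern $W$. The function $\frac12\dot z^2+\frac12z^2+W$ has derivative $-\mu(W')^2-\mu zW'$. The first term dissipates energy, while the second oscillates as long as the motion crosses the grooves of the pattern.

Two further features are needed for the spacecraft. The pattern must shrink with $|z|$, to give an exponential rate with a Lipschitz law. Its grooves are also strongly curved, so that the motion cannot follow one of them.

From now on, $c$ and $C$ denote positive constants that depend only on $\underline m,\overline m,\delta$. The design has two parameters, $0<\sigma\le1/2$ and $0<\mu\le\sigma^5$. The parameter $\sigma$ is chosen small first, and $\mu$ afterwards. Constants $C_\sigma$ may depend also on $\sigma$, but never on $\mu$.

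**Cells.** Fix a smooth function $\chi:\mathbb R^3\to[0,1]$ that equals $1$ on the closed unit ball and has compact support in the open ball of radius $2$. Let $\xi_1,\dots,\xi_N$ be a maximal set of points in the shell $\rho/2\le|\xi|\le\rho$ with mutual distances at least $\sigma^4$. For $j=(m,\ell)$, with integers $m\ge0$ and $1\le\ell\le N$, put

$$
s_j=2^{-m},\qquad y_j=z/s_j-\xi_\ell,\qquad\chi_j=\chi(y_j/\sigma^4).
$$

*Cell $j$* is the ball $|y_j|<2\sigma^4$. In this cell,

$$
|z|/4<s_j<2|z| .\tag{12}
$$

Thus the cells containing a given point belong to at most three consecutive scales. Comparing volumes of balls shows that there are at most $5^3$ of them at each scale, hence at most $375$ in total. By maximality, whenever $0<|z|\le\rho$, some $\chi_j$ equals $1$.

**Phases.** Let $\bar k=(1,0,0)^T$, and let $\bar m\in\{0,1,2\}$ be the residue of $m$ modulo $3$. Define

$$
\psi(y)=\bar k^Ty+\frac{|y|^2}{2\sigma^3},\qquad k_j=A^T(s_j\xi_\ell)\bar k,\qquad n_j=\mu^{-(\ell+N\bar m)},
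$$

$$
\phi_j(z,w)=n_j\Big(\psi(y_j)+\frac{\mu\,k_j^Tw}{s_j}\Big).\tag{13}
$$

Then $\mu^{-1}\le n_j\le\mu^{-3N}$. If two different cells intersect, one of their frequencies is at most $\mu$ times the other.

**Control laws.** Put $\alpha=1/(3000\max_{|z|\le\rho}\|A(z)\|)$ and

$$
W=-\alpha\sum_j\frac{s_j^2}{n_j}\chi_j\cos\phi_j,\qquad p=\alpha\sum_js_j\chi_jk_j\sin\phi_j .\tag{14}
$$

Both vanish at $z=0$. Let $D(w)=w-\Pi(w)$, where $\Pi$ is the projection onto the closed unit ball. For $d\in\{0,1\}$ and a gain $\nu>0$, the proposed controller is (6) with

$$
u=\nu^2\kappa_d\Big(z,\frac{\omega_g-\bar\omega}{\nu}\Big),\qquad
\kappa_d(z,w)=-z-A^T(z)\nabla_zW(z,w)-d\,D(w).\tag{15}
$$

**Lemma 6 (Properties of the potential).** *For sufficiently small $\sigma$, the function $W$ is $C^1$ and the laws $\kappa_d$ are globally Lipschitz on $\{|z|\le\rho\}\times\mathbb R^3$. On this set,*

$$
\begin{gathered}
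|W|\le C\mu|z|^2,\qquad\nabla_wW=\mu p,\qquad A^T\nabla_zW=p+\Gamma,\\
|p|\le|z|/4,\qquad|\Gamma|\le C\sigma|z|\le|z|/4 .
\end{gathered}\tag{16}
$$

*Proof.* The sums are locally finite for $z\ne0$. The bounds on $W$ and $p$ follow from (12), the overlap bound and the choice of $\alpha$. Differentiation gives $\nabla_wW=\mu p$ and

$$
\nabla_zW=\alpha\sum_js_j\chi_j\nabla\psi(y_j)\sin\phi_j-\alpha\sum_j\frac{s_j}{n_j\sigma^4}(\nabla\chi)(y_j/\sigma^4)\cos\phi_j .
$$

In cell $j$, one has $|\nabla\psi(y_j)-\bar k|\le2\sigma$ and $|z-s_j\xi_\ell|\le2\sigma^4$. Hence $|A^T(z)\nabla\psi(y_j)-k_j|\le C\sigma$. Since $1/(n_j\sigma^4)\le\sigma$, the bound on $\Gamma$ follows.

The derivatives of $\phi_j$ do not depend on $w$. Each differentiation of a summand of $W$ costs at most a factor $C_\sigma n_j/s_j$. Thus the second derivatives of $W$ are bounded by $C_\sigma\mu^{-3N}$ for $z\ne0$. Since $W=O(|z|^2)$ and $\nabla W=O(|z|)$ uniformly in $w$, the function $W$ is $C^1$ with a bounded Lipschitz gradient. Finally, $A$ and $D$ are Lipschitz on the sets in question. ∎

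## 5 Unwinding-Free Tracking without Gyro Bias Estimation

Assume throughout this section that

$$
|\omega_d|\le\nu,\qquad|\dot\omega_d|\le\nu^2,\qquad\text{and, if }d=1,\quad|b(t)|\le\nu .
$$

Put $\varepsilon=\|r_g\|_\infty/\nu+\|r_b\|_\infty/\nu^2$. Multiply time by $\nu$, divide $v,b,\omega_d,r_g$ by $\nu$, and divide $u,r_b$ by $\nu^2$. This preserves (3), (4), (7) and $\varepsilon$. It therefore suffices to analyze $\nu=1$.

Let $w=v+b$, let $L$ be a Lipschitz constant of both laws, and put $\zeta=\kappa_d(z,w+r_g)-\kappa_d(z,w)$. The closed loop is

$$
M\dot v=\Sigma v-z-p-\Gamma-d\,D(w)+\zeta,\qquad|\zeta|+|\dot b|\le\bar\varepsilon:=(L+1)\varepsilon .\tag{17}
$$

By Lemmas 2 and 6, the function (9) satisfies

$$
\dot V=\mu p^T(\dot v+\dot b)-d\,v^TD(w)+v^T\zeta\tag{18}
$$

between switches. The map $D$ is monotone and $1$-Lipschitz. If $d=1$, then $D(b)=0$ and $D(w)=v+b-\Pi(w)$, so

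$$
|D(w)|\le|v|,\qquad v^TD(w)\ge\max\{0,\ |v|^2-2|v|\}.\tag{19}
$$

For small $\mu$, one has $c_1|x|^2\le V\le c_2|x|^2$, where $c_1=\frac12\min\{1,\underline m\}$ and $c_2=\frac12\max\{3,\overline m\}$. Set $V_*=c_2(\pi^2+16)$, so that $V\ge V_*$ implies $|v|\ge4$.

At a switch, $|z|^2$ drops by $\pi(2\rho-\pi)$ and $W$ changes by at most $C\mu$. For small $\mu$, each switch therefore lowers $V$ by at least $c_3=\pi(2\rho-\pi)/2$.

The function $V$ need not decrease at every instant, but it does decrease over intervals of a fixed length.

**Lemma 7 (Decrease over an interval).** *There are $T,c_0>0$ such that the following holds for sufficiently small $\sigma$ and then sufficiently small $\mu$. If*

$$
0<V(t_0)\le V_*,\qquad\bar\varepsilon\le\mu^2\sqrt{V(t_0)},
$$

*then $V\le2V(t_0)$ on $\mathcal I=[t_0,t_0+T]$, and $V(t_0+T)\le(1-c_0\mu)V(t_0)$. All these choices depend only on $\underline m,\overline m,\delta$.*

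*Proof.* The proof has four steps. Intervals with a switch are treated first. Next, the times at which $z$ or $v$ is small are removed. The oscillatory terms are then estimated, and finally (18) is integrated.

*Step 1: a priori bounds and switches.* Put $r=|x(t_0)|$. As long as $V\le2V(t_0)$, equations (16)–(19) give, between switches,

$$
r\le K,\qquad|x|+|\dot x|+|\dot w|\le Kr,\qquad\dot V\le C\mu r^2,\tag{20}
$$

where $K\ge1$ depends only on $\underline m,\overline m,\delta$. Switches lower $V$. They cannot accumulate, since $|z|$ must grow from $\pi-\rho$ to $\rho$ between them. For small $\mu$, it follows that $V\le2V(t_0)$ and (20) hold on $[t_0,t_0+1]$.

Take $T\le T_0$, with $T_0$ from Lemma 3. If a switch occurs in $(t_0,t_0+T]$, then

$$
V(t_0+T)\le V(t_0)+C\mu-c_3\le\Big(1-\frac{c_3}{2V_*}\Big)V(t_0),
$$

which suffices for small $\mu$. Assume from now on that there is no such switch, so that Lemma 3 applies.

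*Step 2: removal of exceptional times.* Let $\beta(s)=\min\{1,\max\{0,s-1\}\}$ and

$$
\theta(t)=\beta\Big(\frac{|z|}{\sigma r}\Big)\,\beta\Big(\frac{|v|}{\sigma r}\Big).
$$

Then $0\le\theta\le1$ and $|\dot\theta|\le C/\sigma$.

Suppose that $|v|\le2\sigma r$ at some time in $\mathcal I$. Then $|v|\le(2\sigma+KT)r$ throughout $\mathcal I$. For small $\sigma$ and $T$, this gives $|z|\ge r/2$ throughout $\mathcal I$. By (16), (17) and (19),

$$
\frac d{dt}(z^TMv)\le-\tfrac12|z|^2+Cr|v|+C\mu^2r^2\le-\Big(\tfrac18-C(T+\sigma+\mu^2)\Big)r^2 .
$$

The constant $C$ does not depend on $T$. Fix $T$ so that the right side is at most $-r^2/16$ for all small $\sigma$ and $\mu$.

Since $|z^TMv|\le C\sigma r^2$ whenever $|v|\le2\sigma r$, such times have total measure at most $C\sigma$. At every other time with $\theta<1$, one has $|z|\le2\sigma r$. Consequently,

$$
\int_{\mathcal I}(1-\theta)|z|\,dt\le C\sigma r .\tag{21}
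$$

For small $\sigma$, Lemma 3 now gives

$$
\int_{\mathcal I}\theta|z|^2dt\ge\Big(\frac{T^3}{256}-C\sigma\Big)r^2\ge cr^2 .\tag{22}
$$

*Step 3: oscillatory terms.* Consider the indices $j$ for which $\theta\chi_j$ does not vanish identically on $\mathcal I$. By (12), they satisfy $\sigma r/4\le s_j\le4r$. Hence there are at most $C_\sigma$ of them.

For such an index, put $f_j=\frac d{dt}\psi(y_j)$. On all of $\mathcal I$, the quantities $|y_j|,|\dot y_j|,|\ddot y_j|$ are at most $C_\sigma$. By (13) and (20),

$$
|f_j|+|\dot f_j|\le C_\sigma,\qquad
\Big|\frac{\dot\phi_j}{n_j}-f_j\Big|=\frac{\mu|k_j^T\dot w|}{s_j}\le C_\sigma\mu .
$$

Where $\theta\chi_j\ne0$, one has $|\dot z|\ge\sigma r/2$ and $|\nabla\psi(y_j)|\le2$. There, for small $\sigma$, the curvature of $\psi$ gives

$$
\dot f_j=\frac{|\dot z|^2}{\sigma^3s_j^2}+\frac{\nabla\psi(y_j)^T\ddot z}{s_j}
\ge\frac r{s_j}\Big(\frac r{4\sigma s_j}-C\Big)
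\ge\frac14\Big(\frac1{16\sigma}-C\Big)\ge1 .
$$

Thus, for amplitudes that vanish where $\theta\chi_j$ does, the phase conditions of Lemma 1 hold with $f=f_j$ and a constant $C_\sigma$ in each of these cases:

- $\Phi=\phi_j$ and $n=n_j$;
- $\Phi=2\phi_j$ and $n=2n_j$;
- $\Phi=\phi_j\pm\phi_l$ and $n=n_j$, where $l$ is another of the indices considered and $n_l\le\mu n_j$.

The last case uses $|\dot\phi_l|/n_j\le C_\sigma\mu$. After ordering the two indices, it covers every pair of distinct intersecting cells.

Let $g=M^{-1}(\Sigma v-z-d\,D(w))$. The bounds on the reference, together with (19) and (20), give $|g|+|\dot g|\le Cr$. Therefore the amplitudes

$$
r^{-2}\theta\chi_js_j\,k_j^Tg,\qquad r^{-2}\theta\chi_j\chi_ls_js_l\,k_j^Tk_l
$$

and their time derivatives are bounded by $C_\sigma$. Applying Lemma 1 term by term yields

$$
\Big|\int_{\mathcal I}\theta\,p^Tg\,dt\Big|\le C_\sigma\mu^{1/3}r^2 .\tag{23}
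$$

Next, expand $|p|^2$ using $2\sin\phi_j\sin\phi_l=\cos(\phi_j-\phi_l)-\cos(\phi_j+\phi_l)$. Lemma 1 covers all terms except the nonoscillating diagonal ones. By (5), (12) and the fact that some $\chi_j$ equals $1$, these satisfy

$$
\frac{\alpha^2}2\sum_js_j^2\chi_j^2|k_j|^2\ge\frac{\alpha^2}{128}|z|^2 .
$$

Together with (22), this proves

$$
\int_{\mathcal I}\theta|p|^2dt\ge(c-C_\sigma\mu^{1/3})r^2 .\tag{24}
$$

*Step 4: integration.* Substituting (17) into (18), and using (16) and (19), gives

$$
\dot V\le\mu\Big(p^Tg-\frac{|p|^2}{\overline m}\Big)+C\mu(\sigma+\mu)r^2 .
$$

By (21), the integral of $(1-\theta)|p^Tg|$ is at most $C\sigma r^2$. Hence (23) and (24) imply

$$
V(t_0+T)-V(t_0)\le-\mu r^2\big(c-C\sigma-C_\sigma\mu^{1/3}\big).
$$

Choose $\sigma$ with $C\sigma\le c/4$, and then $\mu$ with $C_\sigma\mu^{1/3}\le c/4$. The claim follows from $r^2\ge V(t_0)/c_2$. ∎

The main result is stated in the original units.

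**Theorem 8 (Exponential convergence of the memoryless controllers).** *Given $0<\underline m\le\overline m$ and $0<\delta<1$, there are positive numbers $\sigma,\mu,\lambda,\Lambda,\varepsilon_0$ with the following property. Let $\underline mI\le M\le\overline mI$ and $\nu>0$, and suppose that*

$$
|\omega_d|\le\nu,\qquad|\dot\omega_d|\le\nu^2,\qquad
\varepsilon=\frac{\|r_g\|_\infty}{\nu}+\frac{\|r_b\|_\infty}{\nu^2}\le\varepsilon_0 .
$$

*Apply the controller (6), (15) in either of the following cases.*

*(a) $d=0$ and $|v(0)|\le\nu$. The initial attitude and the initial bias are arbitrary.*

*(b) $d=1$ and $|b(t)|\le\nu$ for all $t$. The initial attitude and angular velocity are arbitrary.*

*Then the solution exists for all $t\ge0$, has finitely many switches, and satisfies*

$$
|z(t)|+\frac{|v(t)|}{\nu}\le\Lambda e^{-\lambda\nu t}\Big(|z(0)|+\frac{|v(0)|}{\nu}\Big)+\Lambda\varepsilon .\tag{25}
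$$

*In the nominal case, the error thus converges to zero at a rate that can be prescribed by increasing $\nu$. In case (a), the feedback torque also satisfies $|u|\le\frac32\nu^2|z|$.*

*Proof.* Normalize to $\nu=1$. Choose $\sigma$ and $\mu$ as in Lemma 7, with $\mu$ also small enough for the next estimate. Take $\varepsilon_0\le\mu^2/(L+1)$, so that $V_\varepsilon:=\bar\varepsilon^2/\mu^4\le1<V_*$.

First, the solution reaches the set $V\le V_*$. In case (a) it starts there. In case (b), while $V\ge V_*$, one has $|v|\ge4$, $|\dot v|\le C|v|^2$ and $V\le2c_2|v|^2$. By (18) and (19),

$$
\dot V\le-\tfrac12|v|^2+C\mu|v|^2\le-cV .
$$

Switches only lower $V$. Thus $V(t)\le e^{-ct}V(0)$ up to the first time $t_1\ge0$ at which $V(t_1)\le V_*$.

Second, for $t\ge t_1$,

$$
V(t)\le2\max\Big\{V_\varepsilon,\ (1-c_0\mu)^{\lfloor(t-t_1)/T\rfloor}V(t_1)\Big\}.\tag{26}
$$

To see this, suppose that $V(t)>V_\varepsilon$. Let $t_2$ be the infimum of the times $s\in[t_1,t]$ such that $V>V_\varepsilon$ on $[s,t]$. Since $V$ is right-continuous and has no upward jumps, $V(t_2)\ge V_\varepsilon$, with equality unless $t_2=t_1$. Also $V(t_2)>0$, since for $\varepsilon=0$ a solution at $x=0$ stays there. Lemma 7 therefore applies successively at the times $t_2,t_2+T,\dots$ that do not exceed $t$. This gives (26).

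Finally, these bounds exclude finite escape and accumulation of switches. Since $V$ is comparable to $|x|^2$, they imply (25). Decrease $\varepsilon_0$ so that $\Lambda\varepsilon_0<1$. Then eventually $|z|<\rho$, and switching stops. The torque bound follows from (16). ∎

*Remark (The switching variable).* The variable $h$ serves only to overcome the topological obstruction and avoid unwinding. By (25), it never switches when the initial error is sufficiently small. The exponential decay near the target is produced by a continuous static feedback alone.

*Remark (Reduction and parameter knowledge).* If $\omega_d=0$, the whole controller is

$$
\tau=\nu^2\kappa_d\big(\ln(he),\ \omega_g/\nu\big).
$$

The same function works for every inertia matrix between $\underline mI$ and $\overline mI$. In the nominal case, (16), (19) and (25) give $\int_0^\infty\tau^T\tau\,dt<\infty$, in contrast with item 3 of Theorem 4.

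## 6 Conclusions

The seven observer states of [1] can all be removed while keeping exponential tracking and a Lipschitz feedback law. This requires bounds on the reference and a bound on either the bias or the initial rate error. The regularity cannot be raised to $C^1$, even for local regulation with an arbitrarily small open set of biases. For $C^3$ laws with nonsingular stiffness, the best power-law decay is $t^{-1/2}$, and almost every convergent motion near the target has infinite control effort.

The main limitation of the construction is quantitative. The proof gives a very small $\lambda$, a very large Lipschitz constant and a very small noise margin. No simulations are reported, and no practical advantage over an observer is claimed. It also remains open whether one memoryless Lipschitz law can handle unbounded bias and unbounded initial rate error together.
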